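# STATIC-SOURCE RECURRENT ATTENTION: CAPACITY, ORDER, AND ROUNDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the communication capacity of recurrent attention over an immutable, position-locally encoded input. Suppose a program makes $Q$ reads from $J$ kernels, with query dimension $d_k$, value dimension $d_v$, and $P$-bit scalars. The function it computes has communication complexity $O(d_vP\min\{Q,J2^{d_kP}\})$, where the previous bound had exponent $(d_k+2)P$. Ordinary floating-point softmax attains the new bound up to an absolute constant factor and 11 bits of precision. For disjointness on two $N$-bit blocks, with a sufficiently large constant number of kernels, the least precision is $(\log N-\log\log N)/d_k+O(1)$. At that precision the optimal time–memory product is $\Theta(N)$, which closes a logarithmic gap. We also prove that a logarithmic precision barrier exists under every summation order. Finally, we settle the case of independent stochastic rounding. With $Q\ge N^2$ reads and randomized operations, the least precision for disjointness is $\Theta(\log(2+N/\log Q))$. If the denominator is stochastically rounded and cannot overflow, logarithmic precision is necessary for every $Q$.

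## 1 INTRODUCTION

A latent reader may attend to the same input many times, but its queries come from a finite set. How much of the input can it reach?

Anonymous (2026) formalized this question as *static-source recurrent attention*. Their main theorem bounds the deterministic communication complexity of any function computed in the model:

$$\mathrm D(f)\le C\min\Big\{(d_v+1)PQ,\ J(d_v+1)P\,2^{(d_k+2)P}\Big\}.\tag{1}$$

It follows that disjointness needs logarithmic precision, however long the program runs. Their upper and lower bounds for disjointness differ by a constant factor in precision and by a logarithmic factor in the product of rounds $T$ and memory $M$. The theorem covers two summation orders, and their Appendix I.3 leaves independent stochastic rounding open.

We replace (1) by a tight law. The smaller exponent follows from a short caching argument, and the main work is to attain it. The usual way to address a source gives each address its own dominant key. We instead decode the address inside the output accumulator, using its rounding. A single kernel then returns an independent $\Theta(P)$-bit word at each of $2^{d_k(P-11)}$ queries.

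### 1.1 Comparison of bounds

Logarithms have base two. Put $P_*=(\log N-\log\log N)/d_k$. All rows but the first take dimensions and kernel count to be constant.

| | Anonymous (2026) | This paper |
|---|---|---|
| Time-independent bound on $\mathrm D(f)$ | $O(Jd_vP2^{(d_k+2)P})$ | $O(Jd_vP2^{d_kP})$, with a matching construction |
| Precision necessary for disjointness | $\frac{d_k}{d_k+2}P_*-O(1)$ | $P_*-O(1)$ |
| Precision sufficient for disjointness | about $32\log N$, for $d_k=4$ | $P_*+16$, for every $d_k$ |
| $TM$ for disjointness | $\Omega(N)$ and $O(N\log N)$ | $\Theta(N)$ |
| Arbitrary summation order | not covered | $P=\Omega(\log N)$ for indexing |
| Independently randomized operations | left open | $P=\Theta(\log(2+N/\log Q))$ for $Q\ge N^2$ |

### 1.2 Related work

**Communication and precision bounds.** The closest work is Anonymous (2026). We use their model, number format, single-row protocol, and quadratic address keys. Communication arguments for attention appear in Sanford et al. (2023) and Peng et al. (2024). Xie et al. (2026) prove a disjointness bound for looped Transformers with a frozen cache and order-independent aggregation; it corresponds to the first term of (1). Chakrabarti et al. (2026) obtain one-bit precision thresholds for equality in a single layer. Their precision is linear in the length of the compared strings, whereas repeated reads make ours logarithmic.

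**Rounding as computation.** Hwang et al. (2025) build indicator functions from rounded additions and multiplications. Li et al. (2024) analyze iterated rounded addition as an automaton. Park et al. (2026) use the nonassociativity and stagnation of floating-point sums in attention. Adding and then subtracting a large constant is a classical way to round to a grid, and Anonymous (2026) uses it to repair reads. We combine these effects within one attention row.

**Classical arguments.** Our treatment of arbitrary orders adapts the subfunction count of Nechiporuk (1966). Sending rounded transcript probabilities is a standard way to simulate private coins (Kushilevitz & Nisan, 1997, Chapter 3). Encoding a string in the acceptance probability of a two-state automaton goes back to Rabin (1963).

## 2 MODEL AND RESOURCE ACCOUNTING

Scalars lie in an alphabet $\mathbb F$ with $2\le|\mathbb F|\le2^P$. Each of $J$ kernels assigns a record $(k_i,v_i)\in\mathbb F^{d_k}\times\mathbb F^{d_v}$ to each position $i\in[n]$. A record may depend on the symbol at $i$ and on public data, including the position, input length, and format.

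A *row* is a pair $(j,q)\in[J]\times\mathbb F^{d_k}$. It computes scores $\ell_i$ from $(q,k_i)$ and returns $o\in\mathbb F^{d_v}$, where

$$z=\max_i\ell_i,\qquad a_i=E(\mathrm{RN}(\ell_i-z)),\qquad D=\bigoplus_i a_i,$$

$$w_i=\mathrm{RN}(a_i/D),\qquad o_r=\bigoplus_i\mathrm{RN}(w_iv_{i,r}).\tag{2}$$

Here RN denotes rounding, $E$ is a finite-format exponential, and $\bigoplus$ rounds after each addition. An *ordered fold* adds from left to right, starting at zero. A *root-aligned tree* sums two input blocks separately and then adds the results. In the communication bounds, the scalar operations may be arbitrary functions unless stated otherwise.

A controller starts in an input-independent state, sees the input only through rows, and always halts. It evaluates at most $Q$ rows. An *unrestricted controller* may compute arbitrarily between rows, as (1) also permits. A *slot controller* has $s$ slots of width $d$ and repeats a block of $L$ affine/ReLU and attention sublayers, with at most $H$ heads each, for $T$ rounds. It has $M=\Theta(sdP)$ mutable bits and satisfies $Q\le LHsT$.

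**Floating-point programs.** Our constructions use dot-product scores, ordered folds, and the format $\mathbb F_p$ of Anonymous (2026). It has $p$ fraction bits, normal exponents from $-16p$ to $16p$, gradual underflow, and rounding to nearest with ties to even. Its width is $P=p+1+\lceil\log(32p+3)\rceil$. Write

$$u=2^{-p},\qquad K=2^{p+1},\qquad \eta=2^{-17p},$$

so that $\eta$ is the least positive number. For $t\le0$ we assume

$$E(0)=1,\qquad 0\le E(t)\le1,\qquad |E(t)-e^t|\le2u,\qquad E(t)=0\ \text{ if } t<-32p.\tag{3}$$

The correctly rounded exponential satisfies (3), as does the implementation in their Appendix C.

**Randomized sources.** A program is *seedwise-static* if it becomes deterministic, with fixed kernels, once an input-independent seed is fixed. A program is *fresh-random* if each operation in (2) other than the maximum, and each score, is drawn from a law determined by its operands. All these draws use independent coins, and the controller may use further coins. The main example is *stochastic rounding*, which returns one of the two neighboring floats with the exact result as its mean.

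**Communication.** Alice holds a prefix $x$ and Bob the remaining suffix $y$. We write $\mathrm D$ for deterministic complexity and $\mathsf R_\varepsilon$ for public-coin complexity with error $\varepsilon$. An arrow denotes a single message from Alice to Bob.

Let $\mathrm{DISJ}_N(x,y)=1$ exactly when $x,y\in\{0,1\}^N$ have no common one. Let $\mathrm{IND}_N(x,i)=x_i$, with $i$ written in $\lceil\log N\rceil$ bits. For fixed $\varepsilon<1/2$ we use three known bounds:

- $\mathrm D(\mathrm{DISJ}_N)\ge N$ (Kushilevitz & Nisan, 1997).
- $\mathsf R_\varepsilon(\mathrm{DISJ}_N)=\Omega(N)$ (Kalyanasundaram & Schnitger, 1992; Razborov, 1992).
- $\mathsf R^\to_\varepsilon(\mathrm{IND}_N)=\Omega(N)$ (Kremer et al., 1999).

## 3 A TIGHT COMMUNICATION LAW

**Theorem 1 (Static-source capacity).**

*(a) If a deterministic program computes $f$ using ordered folds or root-aligned trees, then*

$$\mathrm D(f)\le 2(d_v+2)\,P\,\min\{Q,\ J2^{d_kP}\}.\tag{4}$$

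*For a seedwise-static program with error $\varepsilon$, the same bound holds for $\mathsf R_\varepsilon(f)$.*

*(b) Let $Q,J,d_k,d_v$ be any positive integers, and let $p\ge16+2\log d_k$. Some deterministic floating-point program with these parameters and an unrestricted controller computes a function $f$ with*

$$\mathrm D(f)\ge\tfrac1{10}\,d_v\,P\,\min\{Q,\ J2^{d_k(P-11)}\}.\tag{5}$$

Both terms of (4) are therefore attained, with constants independent of all parameters. Appendix A proves (a) and Appendix B proves (b).

**Corollary 2 (Disjointness precision).** *Under the hypotheses of Theorem 1(a), exact computation of $\mathrm{DISJ}_N$ for $N\ge2$ requires*

$$P\ge P_*-\frac{\log(2J(d_v+2))}{d_k}.\tag{6}$$

*For fixed $J,d_v$ and any fixed error below $1/2$, a seedwise-static program requires $P\ge P_*-O(1)$.*

Section 5 matches this bound up to an additive constant.

### 3.1 Arbitrary reduction orders

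A general summation tree may cross between the two blocks many times, so the protocol behind (4) no longer applies. A precision barrier still exists.

**Theorem 3 (Order-independent saturation).** *Let every sum in (2) follow a public binary tree with its leaves in any order. The tree may depend on the kernel, query, and channel. If Bob holds any $m\ge1$ positions and Alice holds the rest, then a deterministic program for $f$ satisfies*

$$\mathrm D^\to(f)\le2mJ(d_v+1)P\,2^{(d_k+3)P}.\tag{7}$$

*The same bound holds for $\mathsf R_\varepsilon^\to(f)$ in the seedwise-static case. Hence, for fixed $J,d_k,d_v$, computing $\mathrm{IND}_N$ with bounded error requires $P=\Omega(\log N)$ under every such choice of trees.*

The proof is in Appendix A.

### 3.2 Fresh randomness

Repeating a fresh-random row can reveal new information, because the controller can estimate its response distribution. The gain is at most logarithmic in the number of rows.

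**Theorem 4 (Fresh-random simulation).** *Let a fresh-random program with ordered folds compute $f$ with error $\varepsilon$, using at most $Q\ge2$ rows.*

*(a) For every $0<\delta<1$,*

$$\mathsf R^\to_{\varepsilon+\delta}(f)\le J\,2^{(d_k+d_v+4)P}\log(18Q/\delta).\tag{8}$$

*For fixed $J,d_k,d_v$ and $\varepsilon<1/2$, disjointness therefore requires $P=\Omega(\log(2+N/\log Q))$.*

*(b) Suppose also that scalars are floats, $E\ge0$, and every operation whose exact result is representable returns that result. If the additions forming $D$ are stochastically rounded and overflow has probability zero on every input, then*

$$\mathsf R^\to_\varepsilon(f)\le J(d_k+d_v+1)P\,2^{(d_k+2)P}.\tag{9}$$

*In this case disjointness requires $P=\Omega(\log N)$ for every $Q$.*

Part (b) covers stochastic rounding of all operations when overflow is forbidden. Theorem 8 shows that the dependence on $Q$ in (a) is necessary when only the products are stochastically rounded. Appendix D contains the proofs.

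## 4 EXACT READS FROM A ROUNDED ACCUMULATOR

Each coordinate of an address will belong to

$$G=\{2^\nu(1+128mu):\ \nu,m\in\mathbb Z,\ -8p\le\nu<8p,\ 0\le m<2^{p-7}\}.$$

Since $2^P<2^{p+2}(32p+3)\le p2^{p+8}$, this set contains a constant fraction of all floats:

$$|G|=p2^{p-3}\ge2^{P-11}.\tag{10}$$

A long ordered denominator stagnates at $K$. With that denominator, one position can compare a query coordinate with a stored number.

**Lemma 5 (Comparison by underflow).** *Let $p\ge16$ and $g\in G$. There are floats $\kappa<0$ and $\theta^+,\theta^-\in(1/2,3/2)$ with the following property. For every $q\in G$, the score $\kappa q$ is representable, and $w=\mathrm{RN}(E(\kappa q)/K)$ satisfies*

$$\mathrm{RN}(w\cdot K\eta\theta^+)=\eta\,\mathbf 1[q\le g],\qquad \mathrm{RN}(w\cdot K\eta\theta^-)=\eta\,\mathbf 1[q<g].$$

Put $h=\lfloor p/4\rfloor$ and $c=2d_k+3$. A *cell* is an interval of $c$ positions, and its *data bit* is the input bit at its third-last position. A *layout* is a family of disjoint cells with distinct labels $(t,g)\in[2h]\times G^{d_k}$, in which $t$ is nondecreasing from left to right. We call $t$ the level and $g$ the address. Let $b_{t,g}$ be the corresponding data bit, or zero if the label is unused.

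**Theorem 6 (Exact addressed read).** *Let $p\ge16+2\log d_k$. Assign a layout to each value channel of a kernel, with all cells disjoint. Suppose at least $K$ positions lie outside the cells or among the last three positions of a cell. Then there are position-local records such that, for every $q\in G^{d_k}$, each channel returns exactly*

$$\eta\sum_{t=1}^{2h}b_{t,q}\,2^{p-t},\tag{11}$$

*where the bits are those of its own layout.*

A cell counts its matching address coordinates in the low bits of the accumulator and then adds a multiple of its data bit. The total reaches a rounding midpoint only if every coordinate matches and the bit is one. The last two positions round this total and leave earlier output bits intact. Appendix B gives the details.

## 5 MATCHING TASK CONSTRUCTIONS

**Disjointness.** For slot controllers with constant dimensions, (1) already gives $TM=\Omega(N)$. One construction meets this bound and Corollary 2 simultaneously.

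**Theorem 7 (Optimal time, memory, and precision).** *Fix $d_k\ge1$, and take $d_v=1$ and $J=2d_k+5$. For all sufficiently large $N$ there is a format $\mathbb F_p$ with $P\le P_*+16$ such that the following holds. For every integer $1\le s\le N/\log N$, a floating-point program with $s$ slots and $d,H,L=O_{d_k}(1)$ computes $\mathrm{DISJ}_N$ exactly, without padding, with*

$$M=\Theta_{d_k}(s\log N),\qquad T=O_{d_k}\!\left(\frac{N}{s\log N}\right).$$

For these values of $J$ and $d_v$, the least precision thus lies between $P_*-6$ and $P_*+16$. Each read fetches $h$ bits from each block, and another kernel serves as a table that tests the two words for a common one. Appendix C gives the proof.

**Stochastic rounding.** Randomized products let a program trade additional rows for precision.

**Theorem 8 (Reading through rounding noise).** *Fix $0<\varepsilon<1/2$. For all sufficiently large $N$ and every $Q\ge N^2$, there is a floating-point program with $d_k=2$, $d_v=1$, $J=17$, an unrestricted controller, and*

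$$P=O(\log(2+N/\log Q))$$

*that recovers its whole $2N$-bit input with probability at least $1-\varepsilon$, using at most $Q$ rows. Only the products $w_iv_i$ are stochastically rounded, and no overflow occurs.*

This matches Theorem 4(a). In particular, $2^{\Theta(N)}$ rows are necessary and sufficient for fresh-random disjointness at a sufficiently large constant precision. Appendix D gives the construction.

**Scope.** The constructions rely on ordered folds, gradual underflow, and designed positional records. We do not claim that (5) holds for balanced summation. The protocol for (4) is interactive, so it does not shorten the one-way table of Anonymous (2026). The constants in the exponents of (7)–(9) are not optimized.

## A DETERMINISTIC COMMUNICATION LAWS

### A.1 Cached rows

The following protocol, from Anonymous (2026), evaluates a row known to both parties.

1. Alice sends her largest score $Z$. Bob returns the global maximum $z$.
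2. Alice sends her denominator accumulator $S$. Bob finishes the sum and returns $D$.
3. Alice sends her output accumulators $Y\in\mathbb F^{d_v}$. Bob finishes the sums and returns $o$.

For a root-aligned tree, Alice's accumulators are the values of her subtrees. Every operation receives the same operands as in (2), so the result is exact. The cost is $2(d_v+2)P$ bits.

*Proof of Theorem 1(a).* Both parties run the controller and store every row they have evaluated, with its response. They invoke the protocol only when the controller issues a new pair $(j,q)$. The source is static, so a stored response remains correct. There are at most $\min\{Q,J2^{d_kP}\}$ new pairs, which proves (4). For a seedwise-static program, use its seed as the public coins. The protocol then reproduces the program's answer for each input and seed. □

*Proof of Corollary 2.* The claim is immediate if $P>\log N$. Otherwise (4) gives $N\le2J(d_v+2)(\log N)2^{d_kP}$, and taking logarithms gives (6). With bounded error, the left side becomes $\Omega(N)$. □

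### A.2 Arbitrary trees

*Proof of Theorem 3.* Fix one summation tree. Mark Bob's $m$ leaves and the $m-1$ nodes whose two subtrees both contain a leaf of Bob. From each marked node, follow the path upward, stopping just below the next marked node, or at the root if there is none. This gives $2m-1$ paths.

Every unmarked node on such a path has one child whose subtree belongs entirely to Alice. She knows the value of that subtree once $(j,q,z)$ is given for the denominator, or $(j,q,z,D)$ for an output channel. The value at the top of the path is then a function $\mathbb F\to\mathbb F$ of the value at its marked node. Alice can describe this function in $P2^P$ bits. Undefined operations receive a fixed default.

Alice sends her maximum score for each row, together with all path functions for all arguments. This takes at most

$$JP\Big(2^{d_kP}+(2m-1)2^{(d_k+2)P}+(2m-1)d_v2^{(d_k+3)P}\Big)$$

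bits, which is bounded by (7). For any row, Bob finds $z$, evaluates the denominator tree from the bottom up, and then evaluates the output trees. He can therefore run the controller alone.

Conditioning on the seed gives the randomized statement. For indexing, $m=\lceil\log N\rceil$, so $2^{O(P)}\log N=\Omega(N)$. □

## B FLOATING-POINT READS AT FULL CAPACITY

We often measure numbers in units of $\eta$. In these units, the floats are exactly the integers with at most $p+1$ significant bits, up to the overflow threshold. In particular, every integer of magnitude at most $K$ is a float.

### B.1 The denominator and the comparison

**Lemma 9 (Stagnation).** *An ordered fold of floats in $[0,1]$ is at most $K$. It equals $K$ if at least $K$ terms equal one.*

*Proof.* Rounding is monotone, and ties to even gives $\mathrm{RN}(K+1)=K$. The accumulator therefore never decreases and never exceeds $K$. If it is at least an integer $m<K$, adding one makes it at least the float $m+1$. □

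*Proof of Lemma 5.* Write $g=2^\nu(1+128mu)$ and set

$$\kappa=-2^{-\nu-1},\qquad \tau=-\kappa g,\qquad\gamma=16u,\qquad\theta^\pm=\mathrm{RN}(e^{\tau\pm\gamma}/2).$$

Then $\tau\in[1/2,1-64u]$, so $\tau\pm\gamma\in[1/4,1]$. Hence $\theta^\pm\in(1/2,3/2)$ and $|2\theta^\pm-e^{\tau\pm\gamma}|\le u$. Since $K\eta=2^{-16p+1}$, the values $K\eta\theta^\pm$ are normal floats.

For $q\in G$ put $\tau'=-\kappa q$. This number lies in $[2^{-16p},2^{16p})$ and is a float times a power of two, so it is representable. If $q\ne g$, the spacing of $G$ gives $|\tau'-\tau|\ge32u=2\gamma$; the smallest gap occurs when $m=0$ and $q$ precedes $g$. Thus the quantities

$$\sigma^\pm=\tau\pm\gamma-\tau'$$

always satisfy $|\sigma^\pm|\ge\gamma$. Moreover, $\sigma^+>0$ exactly when $q\le g$, and $\sigma^->0$ exactly when $q<g$.

Let $\tilde a=Kw\in[0,1]$. Division by $K$ is exact unless the quotient is subnormal, in which case its error is at most $\eta/2$. By (3), $|\tilde a-e^{-\tau'}|\le2u+2^{-16p}$. Consequently,

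$$|2\theta^\pm\tilde a-e^{\sigma^\pm}|\le3(2u+2^{-16p})+u<8u=\gamma/2.$$

On the other hand, $|e^{\sigma^\pm}-1|\ge1-e^{-\gamma}\ge\gamma/2$. Hence $\theta^\pm\tilde a$ lies in $(1/2,3/2)$ when $\sigma^\pm>0$, and in $[0,1/2)$ otherwise. The product $\eta\theta^\pm\tilde a$ rounds to $\eta$ in the first case and to zero in the second. □

### B.2 Address decoding

*Proof of Theorem 6.* **Records.** Positions outside cells have zero keys and values. A cell has value zero in every channel but its own. Consider a cell labelled $(t,g)$ with data bit $b$, and put

$$U=2^{p-t},\qquad C=(2^p+1)U.$$

The hypothesis on $p$ gives $U\ge2^{p/2}\ge256d_k$.

For each $r\in[d_k]$, apply Lemma 5 to $g_r$. Positions $2r-1$ and $2r$ of the cell both have key $\kappa$ in coordinate $r$ and zero elsewhere. Their values are $K\eta\theta^+$ and $-K\eta\theta^-$. The last three positions have key zero and values

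$$K\eta\,(U/2-d_k)\,b,\qquad K\eta\,C,\qquad -K\eta\,C.$$

All these numbers are floats. Only the first of the three depends on the input, and it depends only on the bit at its own position.

**Weights.** Fix $q\in G^{d_k}$. Each key has at most one nonzero coordinate, so all scores are exact and nonpositive. At least $K$ scores are zero. Hence $z=0$, and Lemma 9 gives $D=K$. Every position with key zero has weight exactly $1/K$.

From now on, use units of $\eta$. By Lemma 5 and the symmetry of rounding, the cell contributes the terms

$$\mathbf 1[q_1\le g_1],\ -\mathbf 1[q_1<g_1],\ \ldots,\ \mathbf 1[q_{d_k}\le g_{d_k}],\ -\mathbf 1[q_{d_k}<g_{d_k}],\ (U/2-d_k)b,\ C,\ -C.$$

**Invariant.** We claim that the accumulator entering a cell equals

$$Y=\sum b_{t',q}\,2^{p-t'},$$

where the sum runs over the earlier cells of this channel with address $q$. This holds at the first cell. Labels are distinct and levels are nondecreasing, so $Y$ is a multiple of $U$ and $0\le Y<2^p$. If $g=q$, all these earlier levels are smaller than $t$, and $Y$ is a multiple of $2U$.

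Let $\mu$ be the number of coordinates with $q_r=g_r$. During the first $2d_k+1$ additions, every partial sum is an integer in $[0,K]$. These additions are therefore exact and produce $Y+\rho$, where

$$\rho=\mu+(U/2-d_k)b\in[0,U/2].$$

Since $d_k<U/2$, we have $\rho=U/2$ exactly when $q=g$ and $b=1$.

The next addition rounds $C+Y+\rho$. Both $C+Y$ and $C+Y+U$ lie in $[2^pU,2^{p+1}U]$, where the floats are the multiples of $U$. There are two cases.

- If $\rho<U/2$, the result is $C+Y$.
- If $\rho=U/2$, then $g=q$, so $(C+Y)/U=2^p+1+Y/U$ is odd. The tie rounds up to $C+Y+U$.

Subtracting $C$ is exact and leaves $Y+Ub\,\mathbf 1[q=g]$. This proves the invariant, and the value after the last cell is (11). □

### B.3 Tightness of the law

*Proof of Theorem 1(b).* Let $R=\min\{Q,J|G|^{d_k}\}$, and choose $R$ distinct pairs $(j,g)\in[J]\times G^{d_k}$. For $t=1,\ldots,2h$ in turn, lay down one new cell for each chosen pair $(j,g)$ and each channel. The cell has label $(t,g)$ in that channel of kernel $j$ and belongs to no other kernel. Append $K$ further positions, so that Theorem 6 applies to every kernel.

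Alice holds the cells of levels $1,\ldots,h$, and Bob holds the remaining positions. Each has $Rd_vh$ data bits. The controller evaluates the $R$ chosen rows, recovers all data bits from (11), and outputs the disjointness of the two data strings. Thus $\mathrm D(f)\ge Rd_vh$. For $p\ge16$ we have $h\ge p/5\ge P/10$, and (10) gives (5). □

## C THE DISJOINTNESS CONSTRUCTION

*Proof of Theorem 7.* **Format.** Put $\phi(p)=\lfloor p/4\rfloor(p2^{p-3})^{d_k}$, and take the least $p$ with $\phi(p)\ge N$. Then $p=(1+o(1))(\log N)/d_k$. By (10), $(p-1)2^{p-4}\ge2^{P-13}$. For large $N$ it follows that

$$N>\phi(p-1)\ge\frac{\log N}{8d_k}\,2^{d_k(P-13)}.$$

Hence $P\le P_*+13+\log(8d_k)/d_k\le P_*+16$. Since $\phi(p-1)=\Omega(p^22^p)$, we may also assume

$$N\ge c2^p,\qquad h\ge2d_k+2,\qquad p\ge16+2\log d_k.$$

Any layout on the $2N$ input positions then has at least $6N/c\ge K$ positions with key zero, as Theorem 6 requires. Number the addresses in $G^{d_k}$ lexicographically from zero, and put $A=\lceil N/h\rceil\le|G|^{d_k}$.

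**Data kernels.** Use one kernel for each residue modulo $c$. List the indices of that residue in $\{2d_k+1,\ldots,N-2\}$ as $i_0<i_1<\cdots$. In each block, the interval $[i_m-2d_k,i_m+2]$ is a cell whose data bit has index $i_m$.

Give both of these cells address number $m\bmod A$. Give the cell in $x$ level $1+\lfloor m/A\rfloor\le h$, and the cell in $y$ level $h+1+\lfloor m/A\rfloor$. This is a layout. By Theorem 6, each response has the form

$$\eta\,2^{p-2h}W,\qquad W=2^hW_x+W_y,\tag{12}$$

where the $h$-bit words $W_x$ and $W_y$ contain corresponding bits of $x$ and $y$. Unused addresses return zero.

One more kernel handles the $2d_k+2\le h$ omitted indices. All its keys are zero, so $D=K$. If $i$ is the $t$-th omitted index, its two positions have values $K\eta2^{p-t}x_i$ and $K\eta2^{p-h-t}y_i$. All other values are zero. The fold is exact and again has the form (12).

Call $W$ *overlapping* if $W_x$ and $W_y$ have a common one. The inputs intersect exactly when one of these $c+1$ kernels returns an overlapping word at one of the first $A$ addresses.

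**Table kernel.** The last kernel has one cell for each $W\in\{0,\ldots,2^{2h}-1\}$, with level $2h$ and address $(1+128Wu,1,\ldots,1)$. These addresses lie in $G^{d_k}$ because $2h\le p-7$. The cells fit because $c2^{2h}\le N$.

In each cell's record, replace the data bit by the public bit that indicates whether $W$ is overlapping. A query at the address of $W$ then returns $\eta2^{p-2h}$ times that bit. The total number of kernels is $c+2=2d_k+5$.

**Rounds.** Put $T=\lceil A/s\rceil$. Slot $r\in\{0,\ldots,s-1\}$ starts with a zero flag at address number $rT\bmod|G|^{d_k}$. In each round it does the following.

1. It reads the $c+1$ data kernels at its current address.
2. It looks up each resulting word in the table kernel.
3. It replaces its flag by the OR of the flag and the table answers.
4. It moves to the cyclically next address.

The slots together visit all of the first $A$ addresses. A response is converted to its word or bit by two exact multiplications by powers of two. Forming $1+128Wu$ is exact, and $b\vee b'=1-\mathrm{ReLU}(1-b-b')$ on bits. It remains to implement step 4, halting, and the final aggregation.

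**Counters.** A digit $m$ of radix $\beta\le2^p$, with incoming carry $\chi\in\{0,1\}$, is updated exactly by

$$\chi'=\mathrm{ReLU}(m+\chi-(\beta-1)),\qquad m\leftarrow m+\chi-\beta\chi'.$$

The product of a bit $\chi$ and a float $v\in[0,2^{9p}]$ is exactly $\mathrm{ReLU}(\mathrm{RN}(v-2^{9p}(1-\chi)))$.

For an address coordinate $g=2^\nu(1+128mu)$, store $g$, the step $\Delta=2^\nu\cdot128u$, the digit $m$ of radix $2^{p-7}$, and the digit $\nu+8p$ of radix $16p$. Let $\chi,\chi',\chi''$ be the carries into, between, and out of these two digits. Set $g\leftarrow g+\chi\Delta$ and then $\Delta\leftarrow\Delta+\chi'\Delta$. If $\chi''=1$, use bit products to reset $(g,\Delta)$ to $(2^{-8p},2^{-8p}\cdot128u)$. All results are representable. Chaining the carries across the $d_k$ coordinates gives the next address.

We have $T\le|G|^{d_k}\le2^{2pd_k}$. A timer with $2d_k$ digits of radix $2^p$, initialized to $2^{2pd_k}-T$, therefore produces its first outgoing carry in round $T$. That carry is the halt flag.

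**Aggregation.** Each round ends with attention among the slots, using zero scores and the flags as values. By Lemma 9, $1\le D\le K$, so every weight lies in $[1/K,1]$. The output $o$ is zero if all flags are zero, and lies in $[1/K,K]$ otherwise. In round $T$, the value $\mathrm{ReLU}(1-Ko)$ is $\mathrm{DISJ}_N(x,y)$.

A round uses $O_{d_k}(1)$ coordinates, heads, and sublayers. Hence $M=\Theta_{d_k}(s\log N)$ and $T=\lceil A/s\rceil=O_{d_k}(N/(s\log N))$. □

## D RESOURCE LAWS WITH FRESH RANDOMNESS

### D.1 A table of transcript probabilities

*Proof of Theorem 4(a).* Fix a row and run the protocol of Appendix A.1, with each party drawing private coins for its own operations. Write $\mathbf a=(Z,S,Y)\in\mathbb F^{d_v+2}$ for Alice's messages and $\mathbf b=(z,D)\in\mathbb F^2$ for Bob's first two replies. Fixed defaults define each party's behavior on impossible messages.

Let $\alpha(\cdot\mid\mathbf b)$ be the law of Alice's messages when the replies are forced to be $\mathbf b$. Let $\beta(\cdot\mid\mathbf a)$ be the law of $(\mathbf b,o)$ when Alice's messages are forced to be $\mathbf a$. The first law depends only on $x$ and the second only on $y$. The two sets of coins are independent, so the response has law

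$$\mu(o)=\sum_{\mathbf a,\mathbf b}\alpha(\mathbf a\mid\mathbf b)\,\beta(\mathbf b,o\mid\mathbf a).$$

Put $R=|\mathbb F|^{d_v+2}$ and $m=\lceil Q/\delta\rceil$. Alice rounds every $\alpha(\mathbf a\mid\mathbf b)$ down to a multiple of $1/(mR)$. For fixed $\mathbf b$, the result is described by $R$ nonnegative integers with sum at most $mR$. The number of possibilities is

$$\binom{(m+1)R}{R}\le(e(m+1))^R\le(9Q/\delta)^R.$$

Thus $R\log(18Q/\delta)$ bits suffice. She sends this description for each of the at most $J2^{(d_k+2)P}$ triples $(j,q,\mathbf b)$, which gives the length in (8).

Bob substitutes the rounded numbers in the formula for $\mu$ and obtains $\tilde\mu\le\mu$. The missing mass is at most

$$\frac1{mR}\sum_{\mathbf a}\sum_{\mathbf b,o}\beta(\mathbf b,o\mid\mathbf a)=\frac1m.$$

He runs the controller, answering each row from its $\tilde\mu$ and aborting with the missing probability. Since $\tilde\mu\le\mu$ pointwise, this run can be coupled to agree with a true execution until it aborts. It aborts with probability at most $Q/m\le\delta$, which proves (8).

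For disjointness, fix $\delta<1/2-\varepsilon$. Then $2^{O(P)}\log Q=\Omega(N)$, and $P\ge1$ gives the stated bound. □

### D.2 A stochastically rounded denominator

*Proof of Theorem 4(b).* Fix $x$ and a row $(j,q)$. Call $y$ *admissible* if this row overflows with probability zero on $(x,y)$. Coins are fresh, so $y$ is admissible whenever the controller issues the row with positive probability on $(x,y)$.

For $z\in\mathbb F$, let $I_z$ consist of Alice's positions $i$ with the following property: for some admissible $y$, there is positive probability that the maximum is $z$ and $a_i>0$. We claim that $|I_z|\le2^P$.

Suppose $I_z$ is nonempty. Choose an admissible $y$ and a possible outcome of all scores with maximum $z$, attained at a position $i_0$. For every $i\in I_z\setminus\{i_0\}$, replace its score by a possible score at most $z$ for which $a_i>0$ can occur. Such a score exists by the definition of $I_z$, and its availability does not depend on $y$.

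Scores at different positions are independent, so the modified outcome has positive probability. Its maximum is still $z$, and $a_{i_0}=E(0)=1$. Hence, with positive probability, $a_i>0$ for all $i\in I_z$ at once.

Given this event, there is positive probability that every inexact addition in the denominator rounds upward. No overflow occurs, so the accumulator strictly increases at each position of $I_z$ and never decreases. There are at most $2^P$ floats, which proves the claim.

The union $I=\bigcup_zI_z$ has at most $2^{2P}$ elements. For admissible $y$, each position of Alice outside $I$ almost surely has $a_i=0$. Such a position does not attain the maximum, and it adds an exact zero to every fold. Deleting all these positions leaves the response law unchanged.

For each row, Alice sends the records in $I$ in input order. She uses $2^{2P}$ entries of $(d_k+d_v)P+1$ bits, with one bit marking unused entries. Bob can then sample every issued row exactly. The total length is bounded by (9), and the disjointness bound gives $P=\Omega(\log N)$. □

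### D.3 Reading a window from one probability

*Proof of Theorem 8.* Let $n=2N$. Let $m$ be the largest power of two with $8m\le\min\{N,\frac12\log Q\}$; for large $N$ we have $m\ge1$. Put

$$B=\lceil n/(8m)\rceil=O(1+N/\log Q),\qquad p=\max\{16,\lceil2\log B\rceil+2\}.$$

This gives the stated precision. A *window* is an interval of $8m$ positions.

**Selecting a window.** A kernel serves at most $B$ disjoint windows, numbered from one. Positions outside them have number zero. Choose a power of two $\lambda\in(32p,64p]$, and give a position numbered $a$ the key $(\lambda a,\lambda a^2)$.

The query $(2a',-1)$ produces the scores $\lambda(a'^2-(a-a')^2)$. All products and differences are exact because $4B^2\le2^p$. By (3), the exponential is one on window $a'$ and zero elsewhere. Thus $D=\min\{8m,K\}$ is a power of two, and the weights are exactly $1/D$ on the window and zero outside it.

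**The two-state process.** Divide the window into $m$ groups of eight positions. Let $b$ be the input bit at the second position of a group. Its values are $D\eta$ times

$$K-1,\quad b/2,\quad -K,\quad -(K-1),\quad -1/2,\quad K,\quad 0,\quad 0.$$

These values are floats. In units of $\eta$, all products are exact except possibly the second and fifth. They round to $r$ and $-r'$, where $r$ and $r'$ are independent bits with means $b/2$ and $1/2$.

Suppose the accumulator enters the group at $\sigma\in\{0,1\}$, and put $\sigma'=\max\{\sigma,r\}$. Using $\mathrm{RN}(\pm(K+1))=\pm K$, its values after the first six additions are

$$K-1+\sigma,\quad K-1+\sigma',\quad\sigma'-1,\quad\sigma'-K,\quad\sigma'(1-r')-K,\quad\sigma'(1-r').$$

The accumulator therefore leaves the group in $\{0,1\}$. The probability $\pi$ that it equals one is transformed by

$$F_0(\pi)=\pi/2\quad\text{if }b=0,\qquad F_1(\pi)=(1+\pi)/4\quad\text{if }b=1.$$

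Both maps are injective. They send $[0,1/3]$ into the disjoint intervals $[0,1/6]$ and $[1/4,1/3]$. Starting from $\pi=0$, the final probability therefore determines the last bit, and by induction all $m$ bits. It is an integer multiple of $4^{-m}$.

Repeat the row $R=\lceil2\cdot16^m\ln(32B/\varepsilon)\rceil$ times. Round the empirical frequency of a nonzero response to the nearest multiple of $4^{-m}$. By Hoeffding's inequality, the result is wrong with probability at most $2\exp(-R\,16^{-m}/2)\le\varepsilon/(16B)$.

**Covering the input.** For each $j\in[8]$, one kernel serves all windows that start at $j+8ma$ for an integer $a\ge0$ and fit in $[n]$. Eight further kernels each serve one window, ending at $n,n-1,\ldots,n-7$ respectively.

Let $2\le i\le n-6$, and choose $j\equiv i-1\pmod 8$. The interval $[i-1,i+6]$ is a group of a window starting at some $j+8ma$. If that window does not fit, it starts after all eight final windows. The same interval is then a group of the final window whose start is congruent to $i-1$ modulo 8. In either case bit $i$ is recovered.

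A seventeenth kernel gives number one to the positions $1,2,n-5,\ldots,n$ and number zero to all others, so that $D=8$. Its values are $8\eta$ times these eight bits, weighted by $1,2,\ldots,2^7$. One exact row recovers them.

There are at most $16B$ windows, so the total failure probability is at most $\varepsilon$. Since $16^m\le Q^{1/4}$ and $B\le N$, the number of rows is at most

$$1+16BR=O_\varepsilon(Q^{1/4}N\log N).$$

This is at most $Q$ when $Q\ge N^2$ and $N$ is large. □
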